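# Combining targeted optimality and safety in stochastic games with irreversible moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Powers and Shoham asked that a learning algorithm quickly approach the best-response payoff against a target class of opponents, and the security level against all others. They named unknown stochastic games as the eventual setting for these criteria. In such games a single mistake can be final, so an agent cannot become safe merely by watching its payoff.

We show that the two criteria are nevertheless compatible. Take any class of finite two-player stochastic games with observed states, actions and payoffs, and let the targets be all stationary opponents. We assume no resets and no recurrence. If each criterion can be met separately, in expectation, from every initial state and within polynomially many rounds, then one algorithm meets both within polynomially many rounds. The algorithm is a black-box reduction. Under discounting it turns regret $\epsilon$ into regret and added safety loss of order $\sqrt\epsilon$, up to a factor polynomial in the size of the game and polylogarithmic in the horizon and $1/\epsilon$.

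We also show that compatibility fails if the criteria are required only in the limit, if there are three players, or if the self-play criterion is added.

## 1 Introduction

An agent that learns among other agents would like to profit from simple opponents without exposing itself to clever ones. Powers and Shoham [15] turned this wish into three requirements on the agent's payoff: near optimality against a target class, safety against everyone, and a good payoff in self-play. They studied known repeated games and proposed unknown stochastic games as the long-term goal. We ask whether their criteria are still consistent there.

**Definition 1** *A two-player stochastic game $G$ consists of finite sets $S$ of states, $A$ and $B$ of actions, and $\mathcal R\subset[0,1]$ of payoffs, together with a law $p(r,s'\mid s,a,b)$. In state $s$ the agent and the opponent simultaneously choose $a$ and $b$. The agent then receives $r$, and the state moves to $s'$. Both players observe all of this.*

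The agent knows only that $G$ lies in a class $\mathcal G$ of games on the same sets. A known game is a class with one member. We call $o=(b,r,s')$ the *outcome* of a round, and we let $k$ be the number of triples $(s,a,o)$.

| | 0 | 1 |
|---|---|---|
| Wait | $1$ | $0$ |
| Stop | $0^*$ | $1^*$ |

Figure 1: The Big Match. The agent chooses the row. A starred payoff is repeated forever.

Figure 1 shows the difficulty. The security level of this game is $1/2$ [2]. Against a stationary opponent it is nearly optimal to wait for $n$ rounds and then stop if most of the observed actions were 1. An opponent who plays 1 for $n$ rounds and then plays 0 holds this learner to zero. The deviation lasts one round, and it becomes visible only when it is too late.

With many states, the agent may have to make several such commitments. Each may rest on evidence gathered at other states, and in an unknown game the agent may not know which of its actions are irreversible.

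Our main result is that none of this creates a conflict between the first two criteria. Any fast learner for stationary opponents can be combined with any safe strategy. In a known game a safe strategy always exists [13, 17], so only the learner has to be assumed. The speed of the learner is essential: we give a known game in which each criterion can be met in the limit, but no strategy meets both.

## 2 Previous work on combining the criteria

In repeated games, algorithms for the Powers–Shoham criteria track their average payoff and revert to the maximin strategy when it falls [5, 15, 16]. Safe opponent exploitation similarly risks only what has already been won [7]. These methods rely on each round having a small effect on the total.

Results for stochastic games usually preserve this feature by assumption. They use mixing or diameter conditions [3, 20], recurrence [12], or a reset after every episode [11].

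Without such assumptions, safety is classical in known games. Shapley [17] proved that a discounted game has a value $v_\lambda$ and optimal stationary strategies. Bewley and Kohlberg [1] proved that $v_\lambda$ has a limit $v$ as $\lambda\to0$. Mertens and Neyman [13] proved that, for each $\epsilon>0$, each player has a strategy guaranteeing $v$ up to $\epsilon$ in all sufficiently long games. These theorems promise nothing more against a weak opponent.

Closer to our question, Flesch, Laraki and Perchet [6] study simultaneous guarantees in known games with one non-absorbing state. Grand-Clément and Vieille [8] and Wang and Si [19] study worst-case payoffs when the opponent must be stationary. We know of no earlier result that combines best responses and safety in general stochastic games.

We borrow several ideas. Spreading an irreversible move thinly over time goes back to Blackwell and Ferguson [2]. Planning in a model from which poorly sampled transitions are removed comes from Kearns and Singh [10]. Our potential is a robust value function [9], and our use of the matrix tree theorem follows Solan [18].

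## 3 The criteria in stochastic games

A *stationary opponent* $y$ plays a fixed mixed action $y(\cdot\mid s)$ in each state. Write $EV_t(\pi,\omega\mid s)$ for the agent's expected average payoff over $t$ rounds from state $s$, when it plays $\pi$ and the opponent plays $\omega$. Let $V^y_t(s)=\max_\pi EV_t(\pi,y\mid s)$. The security level is $v(s)$.

**SG-Property 1** *(Targeted optimality) A strategy $\pi$ is $(\epsilon,T)$-optimal if $EV_t(\pi,y\mid s)\ge V^y_t(s)-\epsilon$ for all $t\ge T$, all $G\in\mathcal G$, all states $s$ and all stationary $y$.*

**SG-Property 2** *(Safety) A strategy $\pi$ is $(\epsilon,T)$-safe if $EV_t(\pi,\omega\mid s)\ge v(s)-\epsilon$ for all $t\ge T$, all $G\in\mathcal G$, all states $s$ and all opponents $\omega$.*

We use expectations because one chance move can decide a stochastic game.

We also consider the discounted payoff $EV_\lambda=\mathbb E\sum_{t\ge0}\lambda(1-\lambda)^tr_t$, with best-response value $V^y_\lambda$. The *regret* of $\pi$ is the supremum of $V^y_\lambda(s)-EV_\lambda(\pi,y\mid s)$ over $G,s,y$. Its *shortfall* is the supremum of $v_\lambda(s)-EV_\lambda(\pi,\omega\mid s)$ over $G,s,\omega$.

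## 4 An algorithm

The algorithm takes a learner $\sigma$ and a safe strategy $\sigma'$. It plays in blocks. Each block is a fresh call to a routine, Dilute, which either completes $\ell$ rounds or raises an alarm. After the first alarm the agent plays $\sigma'$ for the rest of the game.

Dilute never lets $\sigma$ act directly. It simulates $\sigma$ on a small part of the data, so that the advice of $\sigma$ is good for a range of stationary opponents much wider than the statistical uncertainty. It then blends that advice with its own past play into a stationary policy.

Given $\ell\ge2$ and $0<\epsilon\le1/2$, set

$$L=\lceil\log_2(16k\ell^3/\epsilon)\rceil,\quad d=\sqrt L,\quad m=(48k^2d)^2,\quad J=128k^2mL,$$
$$\xi=\frac1{17kJ},\quad R=4d\,\epsilon^{-1/4},\quad M=(48k^2LR)^2 .$$

Rounds are numbered from 0. Let $N_t(s,a,o)$ count the rounds of the block before round $t$, with omitted arguments summed out.

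For $u,w\ge0$ write $u\approx_D w$ if $|\sqrt u-\sqrt w|\le D$. Tolerances add along a chain of such relations. Multiplying both sides by $c$ multiplies the tolerance by $\sqrt c$. Adding the same nonnegative number to both sides does not increase it, and increasing each side by at most 1 increases it by at most 1.

**The test.** Let $Y_t(s)$ be the set of mixed actions $y\in\Delta(B)$ with the following property. If an interval of rounds before $t$ contains $n$ visits to $s$, and the opponent played $b$ in $n(b)$ of them, then $n(b)\approx_d n\,y(b)$ for all $b$. The same must hold when we count only the visits at which the agent played any given action $a$.

**The plan.** Given counts $N$ and a threshold $h$, put

$$Q_h(o\mid s,a)=\frac{(N(s,a,o)-h)_+}{N(s,a)},\qquad \kappa_h(s,a)=1-\sum_oQ_h(o\mid s,a),$$

with $Q_h=0$ if $N(s,a)=0$. Then

$$\min\Big(1,\frac h{N(s,a)}\Big)\le\kappa_h(s,a)\le\min\Big(1,\frac{kh}{N(s,a)}\Big),\qquad \kappa_M\le\frac Mm\kappa_m. \tag{1}$$

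Simulate $\sigma$ as follows. When it plays $a$ at $s$:

- with probability $Q_M(o\mid s,a)$, the outcome is $o$ and $\sigma$ continues;
- with probability $Q_m(o\mid s,a)-Q_M(o\mid s,a)$, the outcome is $o$ and $\sigma$ restarts from the new state with an empty history;
- with the remaining probability $\kappa_m(s,a)$, the simulation ends.

Let $\phi(s,a)$ be the expected number of plays of $(s,a)$, summed over $|S|$ simulations, one started in each state.

```
Dilute(σ, ℓ, ε)
  Set all counts N to 0
  for J phases
    Compute the plan φ from σ and N
    Set ρ(s,a) = φ(s,a) + ξN(s,a),  x(a|s) = ρ(s,a)/ρ(s),  clock = 0
    while clock < 16k
      if ℓ rounds have been played, return
      if Y_t(s) is empty for some state s, raise the alarm and return
      Play x at the current state s, add 1/ρ(s) to clock, update N
  Raise the alarm and return
```

Here $\rho(s)=\sum_a\rho(s,a)\ge1$. The routine uses no knowledge of $\mathcal G$ beyond what is contained in $\sigma$.

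**Theorem 1** *Fix an integer $q\ge1$ and a number $T_0$. Suppose that for every $\eta\in(0,1/2]$ some strategy is $(\eta,T_0\eta^{-q})$-optimal on $\mathcal G$. Let $\epsilon\in(0,1/2]$, and suppose that some strategy is $(\epsilon,T_1)$-safe on $\mathcal G$. Then one strategy is both $(\epsilon,T)$-optimal and $(7\epsilon,T)$-safe, with $T$ polynomial in $k$, $1/\epsilon$, $T_0$ and $T_1$.*

**Theorem 2** *Let $0<\lambda\le1/2$ and $0<\epsilon<1$. If $\sigma$ has regret at most $\epsilon$ on $\mathcal G$ and $\sigma'$ has shortfall at most $\epsilon'$, then one strategy has regret at most $K'\sqrt\epsilon$ and shortfall at most $\epsilon'+K'\sqrt\epsilon$. Here $K'$ is a fixed polynomial in $k$ and $\log(1/(\lambda\epsilon))$.*

For a known game, $T_1$ is finite by [13], and we can take $\epsilon'=0$ by [17].

Both theorems follow from a statement about one block. For $W:S\to[0,1]$ and $y\in\Delta(B)$, let $H_W(s,a,y)=\mathbb E[\lambda r+(1-\lambda)W(s')]$ when $a$ meets $y$ at $s$. Define

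$$\mathrm{gap}^y(s,a)=V^y_\lambda(s)-H_{V^y_\lambda}(s,a,y(\cdot\mid s))\in[0,1],$$
$$X_t=\lambda r_t+(1-\lambda)v_\lambda(s_{t+1})-v_\lambda(s_t).$$

Telescoping gives, against $y$ and against any opponent respectively,

$$V^y_\lambda(s_0)-EV_\lambda=\mathbb E\sum_t(1-\lambda)^t\mathrm{gap}^y(s_t,a_t),\qquad EV_\lambda-v_\lambda(s_0)=\mathbb E\sum_t(1-\lambda)^tX_t. \tag{2}$$

Call $\sigma$ *cheap* for a cost $c:S\times A\to[0,1]$ against $y$ if, from every initial state, $\mathbb E\sum_{t<\ell}c(s_t,a_t)\le\epsilon$ when $\sigma$ plays $y$.

**Proposition 3** *Fix $G$, and let $\zeta\le\ell$ be the number of rounds that Dilute plays. There is a fixed polynomial $K\ge1$ in $k$ and $L$ with the following properties.*

*(a) Against a stationary $y$, the alarm has probability at most $\epsilon$. If $\sigma$ is cheap for $c$ against $y$, then $\mathbb E\sum_{t<\zeta}c(s_t,a_t)\le K\sqrt\epsilon$.*

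*(b) Let $0<\lambda\le1/\ell$. Suppose that $\sigma$ is cheap for $\mathrm{gap}^y$ against $y$, for every stationary $y$. Then, against any opponent and for every $n$, $\mathbb E\sum_{t<\min(\zeta,n)}X_t\ge-K\sqrt\epsilon$.*

### 4.1 The plan and its cost

Let $P_y(o\mid s,a)=y(b\mid s)p(r,s'\mid s,a,b)$. Say that $N$ *fits* a kernel $P$ within $D$ if $N(s,a,o)\approx_D N(s,a)P(o\mid s,a)$ for all $s,a,o$.

A binomial variable $Z$ satisfies $Z\approx_d\mathbb EZ$ except with probability at most $2e^{-d^2}$ [14]. Call time $t$ *typical* if $N_t(s,a,o)\approx_dN_t(s,a,b)\,p(r,s'\mid s,a,b)$ for all $s$, $a$ and $o=(b,r,s')$.

The results of successive plays of $(s,a,b)$ are i.i.d., whatever the players do. So all $t\le\ell$ are typical except with probability $2k\ell e^{-L}\le\epsilon/(8\ell)$. Similarly, a stationary opponent $y$ lies in $Y_t=\prod_sY_t(s)$ for all $t$, except with probability $4k\ell^2e^{-L}\le\epsilon/(4\ell)$. Directly from the definitions,

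$$\text{if $t$ is typical and $y\in Y_t$, then $N_t$ fits $P_y$ within $2d$.} \tag{3}$$

**Lemma 4** *Let $N$ fit $P$ within $D$, and let $h\ge D^2$. Fix $(s,a)$ and write $n=N(s,a)$ and $N_o=N(s,a,o)$. Suppose $F=\{o:N_o>h\}$ is nonempty, and put $e_o=1-nP(o)/N_o$ for $o\in F$. Then*

$$|e_o|\le\frac{3D}{\sqrt h},\qquad\Big|\sum_FQ_h(o)e_o\Big|\le\frac{3kD\sqrt h}n,\qquad\sum_FQ_h(o)e_o^2\le\frac{9kD^2}n .$$

*Proof.* Every outcome satisfies $|N_o-nP(o)|\le3D\sqrt{\max(N_o,h)}$. Hence $|e_o|\le3D/\sqrt{N_o}$ on $F$, which gives the first and third bounds. Since $N_o/n$ and $P(o)$ both sum to one,

$$\sum_FQ_h(o)e_o=\sum_{o\notin F}\Big(P(o)-\frac{N_o}n\Big)-\frac hn\sum_Fe_o .$$

Each outcome contributes at most $3D\sqrt h/n$ in absolute value. ∎

The next lemma says that one plan is cheap for every stationary opponent that fits the data even loosely. We write $\phi\cdot c=\sum_{s,a}\phi(s,a)c(s,a)$.

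**Lemma 5** *Let $N$ count at most $\ell$ rounds and fit $P_y$ within $4R$. If $\sigma$ is cheap for $c$ against $y$, then $\phi\cdot c\le3kM\epsilon$.*

*Proof.* A *run* is the part of a simulation from one start of $\sigma$ until the next restart or the end. Each simulation ends once, so $\phi\cdot\kappa_m=|S|$. By (1), the expected number of runs is $\phi\cdot\kappa_M\le kM$. It suffices to show that a run has expected cost at most $3\epsilon$.

Apply Lemma 4 with $h=M$ and $D=4R$, noting that $\sqrt M\ge12kLD$. Then $|e_o|\le1/(4L)$, and Taylor's theorem gives $(1-e_o)^{-L}\le1+Le_o+2L^2e_o^2$. If $F$ is nonempty, then

$$\sum_FQ_M(o)(1-e_o)^{-L}\le1-\frac Mn+\frac{3kLD\sqrt M}n+\frac{18kL^2D^2}n\le1 .$$

If $F$ is empty, the sum is zero.

Let $\Lambda_t$ be the product of $(1-e_o)^{-1}$ over the first $t$ outcomes of the run. The inequality shows that $\Lambda_t^L\,\mathbf 1[\text{the run reaches round }t]$ is a supermartingale. So the run reaches round $t$ with $\Lambda_t>2$ with probability at most $2^{-L}$.

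Since $Q_M(o)\le P_y(o)/(1-e_o)$, a history with $\Lambda_t\le2$ is at most twice as likely in the run as in real play of $\sigma$ against $y$. The rounds $t<\ell$ therefore cost at most $2\epsilon+\ell2^{-L}$.

Finally, each round ends the run with probability at least $\min(1,M/\ell)$. So the later rounds cost at most $\ell e^{-M}\le\ell2^{-L}$. The total is at most $3\epsilon$. ∎

We next show that $\rho$ predicts how often the policy $x$ visits each state. Fix a phase with initial counts $N$, and a kernel $P$. Play $x$ under $P$, and *mark* a round $(s,a,o)$ with probability $\min(1,m/N(s,a,o))$. Let $\kappa^P(s,a)$ be the probability that a play of $(s,a)$ is marked. Let $\Gamma(u,s)$ be the expected number of rounds at $s$, starting from $u$, up to and including the first marked round.

**Lemma 6** *If $N$ fits $P$ within $2d$, then $\kappa_m/2\le\kappa^P\le2\kappa_m$, and*

$$\Gamma(u,s)\le4\rho(s),\qquad\Gamma(s,s)\ge\frac{\rho(s)}{4k}\qquad\text{for all }u,s.$$

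*Proof.* First consider the empirical kernel. Its unmarked part is $Q_m$. Call its visit matrix $\hat\Gamma$, and put

$$\alpha(s')=\rho(s')-\sum_{s,a}\rho(s,a)Q_m(s'\mid s,a),$$

so that $\rho(s)=\sum_u\alpha(u)\hat\Gamma(u,s)$.

The plan $\phi$ contributes exactly 1 to each $\alpha(s')$. The observed path enters $s'$ at most $N(s')+1$ times, so $\xi N$ contributes at least $-\xi$. Hence $\alpha\ge1/2$. Also, by (1),

$$\sum_{s'}\alpha(s')=\rho\cdot\kappa_m\le|S|+\xi km\le2k .$$

Since $\hat\Gamma(u,s)\le\hat\Gamma(s,s)$, we obtain $\hat\Gamma(u,s)\le2\rho(s)$ and $\hat\Gamma(s,s)\ge\rho(s)/(2k)$.

The unmarked part of $P$ is $Q_m(o)(1-e_o)$. By Lemma 4 with $h=m$ and $D=2d$, and by (1), its entries and its marking probabilities are within a factor $1\pm1/(8k)$ of the empirical ones.

By the all-minors matrix tree theorem [4], each entry of a visit matrix is a ratio of two polynomials in the off-diagonal transition probabilities and the marking probabilities. Both polynomials have nonnegative coefficients and degree at most $|S|$. So $\Gamma$ and $\hat\Gamma$ agree within a factor $(1+\frac1{8k})^k(1-\frac1{8k})^{-k}<2$. ∎

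The clock never exceeds $17k$. Consequently, against any opponent, each phase satisfies

$$\sum_{t\text{ in phase}}\ \sum_ax(a\mid s_t)c(s_t,a)\le17k\,\rho\cdot c,\qquad N_t(s)\le\frac{\rho(s)}\xi+17k\rho(s)\le\frac{2\rho(s)}\xi. \tag{4}$$

**Lemma 7** *Let $\tau\le\zeta$ be a stopping time. Let $c_1\ge c_2\ge\cdots$ be costs, with $c_j$ determined at the start of phase $j$. Suppose $\phi_j\cdot c_j\le\beta$ for every phase that starts before $\tau$. Let $C$ be the total cost of the rounds before $\tau$, each charged at the cost of its phase. Then $\rho_j\cdot c_j\le\beta+\xi C$ for these phases, and $\mathbb EC\le47kJ\beta$.*

*Proof.* Let $C_j$ be the part of $C$ incurred in the first $j$ phases. The costs decrease, so the counts at the start of phase $j$ satisfy $N\cdot c_j\le C_{j-1}$. Thus $\rho_j\cdot c_j\le\beta+\xi C_{j-1}$. By (4),

$$\mathbb EC_j\le(1+1/J)\,\mathbb EC_{j-1}+17k\beta .$$

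There are at most $J$ phases, and $17e<47$. ∎

### 4.2 Stationary opponents

*Proof of Proposition 3(a).* Call $t$ *good* if it is typical and $y\in Y_t$. All times are good except with probability at most $\epsilon/(2\ell)$.

Let $\tau$ be the minimum of $\zeta$ and the first time that is not good. By (3) and Lemma 5, Lemma 7 applies with $c_j=c$ and $\beta=3kM\epsilon$. The rounds from $\tau$ on add at most $\epsilon/2$ in expectation. Since $M\epsilon$ is a polynomial in $k$ and $L$ times $\sqrt\epsilon$, the cost bound follows.

If all times are good, an alarm requires $J$ completed phases. Consider a phase that starts at a good time with counts $N$. If the routine stops during the phase, imagine it continued until its clock runs out. Call the phase *productive* if

$$\sum_{t\text{ in phase}}\frac1{1+N(s_t,a_t)}\ge\theta:=\frac1{16km}.$$

Mark rounds as in Lemma 6. The expected clock reading after the first marked round is at most $4k$. So that round lies within the phase with probability at least $3/4$.

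By Lemma 6 and (1), a play of $(s,a)$ is marked with probability at most $4km/(1+N(s,a))$. So with probability at least $3/4$, no round is marked while the displayed sum, including that round, is below $\theta$. The phase is therefore productive with conditional probability at least $1/2$.

A completed productive phase raises $\sum_{s,a}\ln(1+N(s,a))$ by at least $\ln(1+\theta)\ge\theta/2$. This sum never exceeds $kL$. Hence at most $2kL/\theta=J/4$ completed phases are productive. By Azuma's inequality, $J$ completed phases with good starts include so few productive ones with probability at most $e^{-J/8}\le\epsilon/2$. ∎

### 4.3 Arbitrary opponents

*Proof of Proposition 3(b).* Let $\tau$ be the minimum of $\zeta$, $n$ and the first atypical time. Stopping at $\tau$ changes the expectation by at most $\epsilon$, since $|X_t|\le1$. For $t<\tau$, the set $Y_t$ is nonempty.

**Step 1: wide confidence sets.** Let $i$ be a power of two, and let $\hat y_i$ be the empirical distribution of the opponent's first $i$ actions at $s$. At the start of the $(i+1)$-st visit to $s$, impose on $y\in\Delta(B)$ the constraints

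$$i\,y(b)\approx_Ri\,\hat y_i(b)\qquad\text{for all }b.$$

Let $U_t(s)$ be the set satisfying all constraints imposed up to and including round $t$, and let $U_t=\prod_sU_t(s)$. These sets are used only in the analysis. They decrease, and *$U_t$ differs from $U_{t-1}$ only at the current state $s_t$.*

Let $y^\circ\in Y_t(s)$. Then $i\,y^\circ(b)\approx_di\,\hat y_i(b)$ for each imposed $i$, and $d\le R/4$. This has two consequences.

- **(U1)** If $\bar n\ge N_t(s)$ and $\bar n\,y(b)\approx_{R/2}\bar n\,y^\circ(b)$ for all $b$, then $y\in U_t(s)$. In particular $y^\circ\in U_t(s)$.
- **(U2)** If $y\in U_t(s)$, then $N_t(s)y(b)\approx_{2R}N_t(s)y^\circ(b)$ for all $b$. Indeed, $N_t(s)$ is at most twice the largest imposed $i$, and is at most 1 if none has been imposed.

By (3) and (U2), for $t<\tau$ the counts $N_t$ fit $P_y$ within $4R$ for every $y\in U_t$.

If phase $j$ starts at time $t<\tau$, put $g_j(s,a)=\max_{y\in U_t}\mathrm{gap}^y(s,a)$. Apply Lemma 5 to the maximizing $y$, once for each $(s,a)$. This gives

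$$\phi_j\cdot g_j\le\beta:=3k^2M\epsilon .$$

The costs $g_j$ decrease, so Lemma 7 applies. Let $C$ be their total before $\tau$.

**Step 2: a potential.** Let $W_t$ be the unique solution of the contraction equation

$$W_t(s)=\min_{y\in U_t(s)}\max_aH_{W_t}(s,a,y).$$

With no constraints imposed, this is Shapley's equation, so $W_{-1}=v_\lambda$.

We use a maximum principle. Suppose $W'\ge W$ solve two such equations whose sets agree at every state except $s$. Then $W'-W$ is largest at $s$, because at every other state it is at most $(1-\lambda)\max(W'-W)$.

It follows that $\delta_t=W_t-W_{t-1}\ge0$ is largest at $s_t$. Put

$$X'_t=\lambda r_t+(1-\lambda)W_t(s_{t+1})-W_t(s_t).$$

Since $W_t-v_\lambda=\sum_{i\le t}\delta_i$, on every path

$$\sum_{t<\tau}(X'_t-X_t)\le\sum_{t<\tau}\sum_{i\le t}\big(\delta_i(s_{t+1})-\delta_i(s_t)\big)=\sum_{i<\tau}\big(\delta_i(s_\tau)-\delta_i(s_i)\big)\le0. \tag{5}$$

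In words, each piece of evidence is acquired at the state where it is worth most. The agent can therefore lose no more by relying on it than it has already gained.

We also claim that, if round $t$ is in phase $j$,

$$H_{W_t}(s,a,y)-W_t(s)+g_j(s,a)\ge0\qquad\text{for all }s,\ a\text{ and }y\in U_t(s). \tag{6}$$

Let $y^*\in U_t$ attain the minima that define $W_t$, so that $W_t=V_\lambda^{y^*}$. Obtain $y'\in U_t$ from $y^*$ by replacing its mixed action at $s$ with $y$. Then $V^{y'}_\lambda-W_t$ is nonnegative and, by the maximum principle, largest at $s$. Therefore

$$g_j(s,a)\ge\mathrm{gap}^{y'}(s,a)\ge W_t(s)-H_{W_t}(s,a,y),$$

which is (6).

Write $f_t(s,y)$ for the left side of (6), averaged over $a\sim x(\cdot\mid s)$. It is linear in $y\in\Delta(B)$. Given the past, $a_t$ is drawn from $x$ independently of $b_t$. So (5) gives

$$\mathbb E\sum_{t<\tau}X_t\ge\mathbb E\sum_{t<\tau}f_t(s_t,b_t)-\mathbb EC. \tag{7}$$

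**Step 3: deviations that the test misses.** We bound the first sum on the right of (7) on every path. Split the rounds before $\tau$ into maximal *stretches* on which both the phase and $U_t$ are constant. There are at most $J+kL\le2J$ stretches.

Fix one stretch and drop the indices from $x,\rho,g,U,W,f$. Choose $y^\circ\in Y_t$, where $t$ is the last round of the stretch. Then $y^\circ\in U$, so $f(u,y^\circ)\ge0$ for every state $u$. Since the sets $Y_t$ decrease, (3) shows that the counts at the start of the phase fit $P_{y^\circ}$ within $2d$.

Apply Lemma 6 to $P_{y^\circ}$. Let $Q^\circ$ be the unmarked transition matrix under $x$, so that $\Gamma=(I-Q^\circ)^{-1}$. Let $\kappa^\circ(u)$ and $g(u)$ be the marking probability and the cost under $x$. Since $0\le W\le1$,

$$f(u,y^\circ)\le g(u)+\lambda+\kappa^\circ(u)+(Q^\circ W-W)(u).$$

Multiply by $\Gamma(s,u)$ and sum over $u$. The four terms on the right contribute at most $4\rho\cdot g$, $2$, $1$ and $0$ respectively. For the second we used $\kappa^\circ\ge1/(2\ell)$ and $\lambda\le1/\ell$. On the left, keep only the term $u=s$. This yields

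$$\rho(s)f(s,y^\circ)\le4k\,(3+4\rho\cdot g). \tag{8}$$

Suppose the stretch contains $\nu$ visits to $s$, and the opponent plays $b$ in $\nu(b)$ of them. The test covers all but the last round of the stretch, so $\nu(b)\approx_{2d}\nu\,y^\circ(b)$.

Put $\bar n=2\rho(s)/\xi$ and $\nu_0=\bar n\sqrt\epsilon$. Pad the opponent's play with $\nu_0$ imaginary visits at which it plays $y^\circ$:

$$y'(b)=\frac{\nu(b)+\nu_0y^\circ(b)}{\nu+\nu_0}.$$

Then $(\nu+\nu_0)y'(b)\approx_{2d}(\nu+\nu_0)y^\circ(b)$. Since $2d\sqrt{\bar n/\nu_0}=R/2$, it follows that $\bar n\,y'(b)\approx_{R/2}\bar n\,y^\circ(b)$. By (4) and (U1), $y'\in U(s)$, so $f(s,y')\ge0$. Linearity and (8) give

$$\sum_b\nu(b)f(s,b)\ge-\nu_0f(s,y^\circ)\ge-\frac{8k\sqrt\epsilon}\xi\,(3+4\rho\cdot g).$$

Now sum over states and stretches. Lemma 7 gives $\rho\cdot g\le\beta+\xi C$ and $\xi\,\mathbb EC\le3\beta$. Substituting in (7),

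$$\mathbb E\sum_{t<\tau}X_t\ge-\frac{16Jk^2\sqrt\epsilon}\xi\,(3+16\beta)-47kJ\beta .$$

The quantities $J$, $1/\xi$ and $\beta/\sqrt\epsilon$ are polynomials in $k$ and $L$. This proves (b). ∎

### 4.4 From blocks to the whole game

*Proof of Theorem 2.* We may assume $\epsilon\le1/8$. Let $\ell=\lfloor1/\lambda\rfloor$, and use Dilute$(\sigma,\ell,4\epsilon)$ in every block. For $t<\ell$ we have $(1-\lambda)^t\ge1/4$. So by (2), $\sigma$ is cheap at level $4\epsilon$ for every $\mathrm{gap}^y$. The discount weights at the starts of the blocks sum to less than 3.

Against a stationary opponent, the continuation after an alarm has regret at most 1. By (2) and part (a), the regret is at most $3(2K\sqrt\epsilon+4\epsilon)$.

Within a block, the weights $(1-\lambda)^t\mathbf 1[t<\zeta]$ are a convex combination of the indicators $\mathbf 1[t<\min(\zeta,n)]$. By (2) and part (b), the blocks contribute at most $6K\sqrt\epsilon$ to the shortfall. The continuation after an alarm contributes at most $\epsilon'$. ∎

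*Proof of Theorem 1.* Put $\gamma=6q+7$, and number the blocks $j=j_0,j_0+1,\dots$. Let $\eta_j=j^{-6}$ and $\ell_j=j^\gamma$, and let $\sigma_j$ be $(\eta_j,T_0\eta_j^{-q})$-optimal. Block $j$ uses Dilute$(\sigma_j,\ell_j,8\eta_j)$. After an alarm we play the $(\epsilon,T_1)$-safe strategy.

The error bound of Proposition 3 for block $j$ is $E_j=K\sqrt{8\eta_j}\le\mathrm{poly}(k)\,j^{-2}$. Choose a polynomially large $j_0\ge\max(T_0,\,T_1/\epsilon,\,2^{\gamma+2}/\epsilon)$ with

$$E:=\sum_{j\ge j_0}E_j\le\epsilon^2/4 .$$

Set $T=(2j_0)^\gamma/\epsilon$, and fix a horizon $n\ge T$. Every block that starts before round $n$ has $\ell_j\le\epsilon n$. For $j<2j_0$ this is immediate. For $j\ge2j_0$ it holds because the earlier blocks have total length at least $(j/4)(j/2)^\gamma$.

*Targeted optimality.* Fix $G$ and $y$. Let $\Delta_i(s,a)\in[0,i]$ be the loss in optimal total payoff from playing $a$ at $s$ with $i$ rounds left. The total regret of any strategy over $t$ rounds is

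$$\mathrm{Reg}(t)=\mathbb E\sum_{i<t}\Delta_{t-i}(s_i,a_i).$$

For $\sigma_j$ we have $\mathrm{Reg}(t)\le\eta_j(t+\ell_j)$ for every $t$, because $T_0\eta_j^{-q}\le\eta_j\ell_j$.

Use the cost $c=n^{-2}\sum_{i\le n}\Delta_i$, which lies in $[0,1]$. For a block that starts before round $n$, the cost of $\sigma_j$ over $\ell_j$ rounds is at most $n^{-2}\sum_{t\le2n}\mathrm{Reg}(t)\le6\eta_j$. So part (a) applies.

For our strategy, the expected cost before the alarm and round $n$ is at most $E$. The alarm has probability at most $E$, and the continuation adds at most $n$ to each $\mathrm{Reg}(t)$. Hence

$$\sum_{t\le n}\mathrm{Reg}(t)\le2En^2 .$$

Regret is nonnegative and grows by at most 1 per round, so this sum is at least $\mathrm{Reg}(n)^2/2$. Therefore $\mathrm{Reg}(n)\le2n\sqrt E\le\epsilon n$.

*Safety.* A discounted payoff equals $\lambda^2\sum_{t\ge1}(1-\lambda)^{t-1}$ times the total payoff over $t$ rounds. So for every $\lambda\le1/\ell_j$, the discounted regret of $\sigma_j$ is at most $\eta_j(1+\lambda\ell_j)\le2\eta_j$. By (2), part (b) applies to block $j$ for all these $\lambda$. The same identity, applied to the safe strategy, gives $v_{1/\ell_j}\ge v-\epsilon-T_1/\ell_j\ge v-2\epsilon$.

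Let $\zeta^*$ be the time of the alarm, or $\infty$ if there is none. Put $\tilde v_t=v(s_{\min(t,\zeta^*)})$. Letting $\lambda\to0$ in part (b) and summing over blocks gives

$$\mathbb E\tilde v_t\ge v(s_0)-E\qquad\text{for every }t. \tag{9}$$

Next take $\lambda=1/\ell_j$ in block $j$, and write $u_j=\ell_jv_{1/\ell_j}$. In that block,

$$\ell_jX_t=r_t-v_{1/\ell_j}(s_{t+1})+u_j(s_{t+1})-u_j(s_t).$$

The function $u_j$ is the unnormalized discounted value, so it lies in $[0,\ell_j]$ and is nondecreasing in $j$. Summed over $t<\tau:=\min(n,\zeta^*)$, the $u$ terms therefore total at most $\epsilon n$. Also $\sum_j\ell_jE_j\le\epsilon n$ over the blocks involved. Part (b) now gives

$$\mathbb E\sum_{t<\tau}r_t\ge\mathbb E\sum_{t<\tau}\tilde v_{t+1}-4\epsilon n .$$

After the alarm, the safe strategy earns at least $\sum_{\tau\le t<n}\tilde v_{t+1}-\epsilon n-T_1$ in conditional expectation, and $T_1\le\epsilon n$. With (9), the expected total payoff is at least $n(v(s_0)-7\epsilon)$. ∎

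## 5 Where the criteria conflict

We now test three ways of strengthening Theorem 1. Each fails, even in a known game.

**Criteria that hold only in the limit.** Suppose the time needed may depend on the stationary opponent.

| State | Payoff | Wait, 0 | Wait, 1 | Go, 0 | Go, 1 |
|---|---|---|---|---|---|
| Start | 0 | Half | Half | $s^1$ | $s^1$ |
| $s^1$ | 0 | $s^1$ | $s^2$ | $s^2$ | Lose |
| $s^2$ | 1 | $s^2$ | $s^1$ | $s^1$ | $s^3$ |
| $s^3$ | 1 | $s^3$ | $s^1$ | $s^1$ | Win |

Figure 2: The next state for each pair of actions. Win, Half and Lose are absorbing, with payoffs $1$, $1/2$ and $0$.

**Theorem 8** *In the game of Figure 2, for every $\epsilon>0$, some strategy has limiting average payoff within $\epsilon$ of the best response against every stationary opponent, from every state. But from Start, no strategy has both this guarantee and asymptotic safety with errors below $1/4$.*

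*Proof.* Consider the following strategy.

- At Start, play Go.
- At $s^1$, play Go with probability $\epsilon$ until the opponent has played 1 there. Play Wait thereafter.
- At each of $s^2$ and $s^3$, play Wait until the opponent has played 1 there. Play Go thereafter.

The agent can reach Lose only on the first 1 at $s^1$, which happens with probability at most $\epsilon$. Otherwise, against a stationary opponent, it always leaves $s^1$ for $s^2$ eventually. If $y(1\mid s^2)=0$, it stays at $s^2$. If $y(1\mid s^2)>0$ and $y(1\mid s^3)=0$, it eventually stays at $s^3$. If both are positive, it eventually reaches Win. So its limiting payoff is at least $1-\epsilon$ from every non-absorbing state.

However, $v(s^1)=0$. For small $z>0$ take

$$\lambda=z^6,\qquad y(1\mid s^1)=z^3,\qquad y(1\mid s^2)=y(1\mid s^3)=z^2 .$$

Define $u(s^1)=3z$, $u(s^2)=3z+3z^4$ and $u(s^3)=3z+2z^2$, and let $u$ equal the payoff at the absorbing states. The table lists upper bounds on $H_u$.

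| | Wait | Go |
|---|---|---|
| $s^1$ | $(1-z^6)(3z+3z^7)$ | $(1-z^3)(3z+3z^4)$ |
| $s^2$ | $z^6+u(s^2)-3z^6$ | $z^6+3z+2z^4$ |
| $s^3$ | $z^6+u(s^3)-2z^4$ | $z^6+3z+z^2$ |

Each entry is at most $u$ at its state. Hence $v_\lambda(s^1)\le V^y_\lambda(s^1)\le3z$, which tends to 0.

So the security level at Start is $1/2$. A strategy that plays Go there with probability $w$ loses at least $(1-w)/2$ against stationary opponents. By [13], some opponent holds it arbitrarily close to $w/2$ below the security level. One of these losses is at least $1/4$. ∎

**Three players.** Let the agent choose at the start between a permanent payoff of $5/8$ and a repeated game against two opponents. In that game all three players choose bits. The agent gets 0 if both opponents choose the bit opposite to its own, and gets 1 otherwise.

Against independent stationary opponents who play 1 with probabilities $y_1$ and $y_2$, the best response earns

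$$1-\min\{y_1y_2,\,(1-y_1)(1-y_2)\}\ge3/4 .$$

Entering and best responding to the observed frequencies therefore achieves targeted optimality in polynomially many rounds. But two opponents who both choose the agent's less likely bit in each round hold it to $1/2$. An agent that enters with probability $w$ thus loses at least $(1-w)/8$ on targeted optimality and at least $w/8$ on safety. One of these is at least $1/16$.

Theorem 1 does cover several opponents if the targets include correlated stationary play, since the opponents then act as one.

**Self-play.** The third criterion of [15] asks for at least the worst payoff among the Pareto-undominated equilibria. Let the first round fix the payoffs forever:

| | $C$ | $D$ |
|---|---|---|
| $C$ | $1,\,1$ | $0,\,1$ |
| $D$ | $1,\,0$ | $\frac12,\,\frac12$ |

The only undominated equilibrium payoff is $(1,1)$. Playing $D$ is both safe and optimal against every opponent. But being $\epsilon$-optimal against the stationary opponent $D$ forces $D$ with probability at least $1-2\epsilon$. Self-play then yields at most $1/2+\epsilon$. So the self-play criterion cannot be added to Theorem 1.

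## 6 Conclusions and Future Work

In finite two-player stochastic games with stationary targets, targeted optimality and safety can be achieved together in polynomially many rounds whenever each can be achieved alone in polynomially many rounds from every state. Irreversible moves may make a criterion unattainable, but they do not set these two against each other. The finite-time bounds that Powers and Shoham built into their criteria are what makes this true, as Theorem 8 shows.

Several questions remain. We have not optimized the polynomial $K$, and we make no claim about the time needed to compute the plan. We do not know whether the square root in Theorem 2 is necessary. For unknown games we assumed that a safe strategy exists, and that assumption may itself follow from targeted optimality. Finally, the last example of Section 5 calls for a self-play benchmark that takes the other two criteria into account.
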